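# Tight Gradient Norm Rates for Noisy Nesterov Methods with Nonincreasing Step-Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two noisy Nesterov methods of Maskan, Zygalakis and Yurtsever on smooth convex functions, with i.i.d. gradient noise and no restriction on the dimension. For fixed Hessian damping and every deterministic nonincreasing schedule with gradient steps at most $1/(2L)$, we determine the worst-case expected smallest squared gradient norm up to constants. In particular, the known rate $\log N/N^{3/4}$ is tight, including its logarithm. Among such schedules that do not depend on $N$, the power of the logarithm can be lowered to any number above $3/4$, but not to $3/4$. We then let the damping parameter grow with $N$ and find the optimal rate up to a factor $\log^2N$. Damping up to $N^{1/8}$ leaves the optimal rate at $N^{-3/4}$. The rate $1/N$ is reached, up to logarithms, at damping $N^{1/4}$.

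## 1 Introduction

The gradient norm is a natural measure of progress in smooth convex minimization, since it can be estimated without knowing the optimal value. With exact gradients, its behavior under Nesterov's accelerated gradient method (NAG) is now well understood. Kim and Fessler (2018) bounded the smallest squared gradient norm after $N$ iterations by $\mathcal O(1/N^3)$, and Du (2026) showed that their bound is attained.

With noisy gradients, the known guarantees are much slower. Ghadimi and Lan (2016) obtained $\mathcal O(N^{-3/4})$ for an accelerated method tuned to the horizon. Maskan, Zygalakis and Yurtsever (2023), hereafter MZY, derived high-resolution ODEs by adding an external force to the Euler–Lagrange equation. Discretizing one of them gives the Noisy NAG (NNAG) method, in which a parameter $\beta$ sets the strength of the force, that is, the Hessian damping. For a modified method with $\beta=1$, they gave the horizon-free rate $\mathcal O(\log N/N^{3/4})$. They left the gradient norm of NNAG itself open.

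Methods based on recursive regularization achieve $\tilde{\mathcal O}(1/N)$ (Allen-Zhu, 2018; Foster et al., 2019). The slower rate of MZY could therefore come from their analysis, from their step-sizes, or from the strength of the force.

Our main contribution is a lower bound that separates these three explanations. It holds for every $\beta\ge1$ and every deterministic nonincreasing schedule with gradient steps at most $1/L$, and is presented in Section 2. In Section 3, we match it for fixed $\beta$. This shows that the rate of MZY is tight and that other schedules in this class gain at most a logarithm. In Section 4, we show that a growing force does improve the exponent, and we locate the two thresholds $N^{1/8}$ and $N^{1/4}$.

**Problem template and notation.** Let $\mathcal F_L$ be the class of convex functions with $L$-Lipschitz gradient. We minimize $f\in\mathcal F_L$, which has a minimizer $x^*$, using $G_k=\nabla f(x_k)+e_k$. The errors $e_k$ are i.i.d. and centered, with $\mathbb E\|e_k\|^2\le\sigma^2$.

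Replacing $(f,e_k,s_k)$ by $(f/L,e_k/L,\sqrt L s_k)$, where $s_k$ are the step-sizes, does not change the iterates of either method. We therefore take $L=1$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a statement fixes some parameters, in which case they may depend on those.

**The algorithms.** Given deterministic step-sizes $s_k>0$ for $k\ge1$, set $t_k=\sum_{i=1}^ks_i$ and
$$\theta_k=\frac{2s_k}{t_k},\qquad \eta_k=\beta s_k,\qquad a_k=\Big(\frac{t_k}2+\beta_k\Big)s_k,\qquad A_k=\frac{a_k}{\theta_k}=\frac{t_k(t_k+2\beta_k)}4 .$$
Both methods have the form
$$x_{k+1}=x_k+\theta_k(v_k-x_{k+1})-\eta_kG_k,\qquad v_{k+1}=v_k-a_kG_{k+1}.\tag{1}$$
*NNAG* has $\beta_k=\beta\ge1$ (MZY take $\beta\ge2$). The *modified method*, from Theorem 5.2 of MZY, has $\beta=1$ and $\beta_k=s_k$. Since $t_0=0$, the first step is read as $x_1=v_0$ and $v_1=v_0-a_0G_1$. We allow any $0\le s_0\le s_1$.

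A schedule is *admissible* if $s_1\ge s_2\ge\cdots$ and $\eta_1\le1/2$. For a given method and schedule, we study
$$W_N=\sup\ \mathbb E\Big[\min_{1\le k\le N}\|\nabla f(x_k)\|^2\Big].$$
The supremum is over all dimensions, all $f\in\mathcal F_1$ with $\|v_0-x^*\|\le R$, and all noise laws as above. Our bounds involve
$$S_N=R^2+\sigma^2\sum_{k=1}^Na_k^2,\qquad D_N=\sum_{k=1}^NA_k\eta_k .$$

## 2 A Lower Bound for Nonincreasing Step-Sizes

While the steps are large, the noise keeps the gradient of a quadratic large. Once they are small, time $t_k$ advances slowly, and the damping has little time to remove the energy accumulated earlier. The next theorem combines these two obstructions at an arbitrary index $m$. The proof is in Appendix A.2.

**Theorem 2.1.** *Consider either method, with a nonincreasing schedule and $\eta_1\le1$. For every $0\le m\le N$,*
$$W_N\ \ge\ c\,\min\Big\{\frac{R^2}{\beta^4},\ \ \sigma^2\eta_m,\ \ \frac{S_m}{\beta\,t_N^2\,(t_N-t_m+\beta)}\Big\},\tag{2}$$
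*where the middle term is omitted if $t_m\le\beta$. The instance has dimension $\mathcal O(N^2\log 2N)$ and satisfies $\|e_k\|\le\sigma$ almost surely.*

The third term needs a new construction. High-dimensional noise moves the iterate to a predictable distance of order $\sqrt{S_m}$. We use this distance to accelerate a single noiseless coordinate, which then collides with a sequence of weakly coupled coordinates. Each collision keeps one partial derivative large for a time of order $\beta$. The Lyapunov function of the method shows that all the collisions together barely slow the moving coordinate. The sequence of collisions can therefore cover a prescribed window of iterations, even a short one at the end of the run.

## 3 Gradient Norm Minimization with a Fixed Force

For fixed $\beta$, Theorem 2.1 gives the correct order for every admissible schedule. The proofs for this section are in Appendices A.3 and A.4.

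**Theorem 3.1.** *For either method, every admissible schedule and every $N\ge1$,*
$$c\,\min\Big\{\frac{R^2}{\beta^4},\frac{S_N}{D_N}\Big\}\ \le\ W_N\ \le\ \min\Big\{R^2,\ 4\beta^2\frac{S_N}{D_N}\Big\}.$$
*The lower bound also holds when $1/2<\eta_1\le1$.*

We first apply this to the polynomial schedules of MZY.

**Corollary 3.2.** *Fix either method, $\beta$, and $R,\sigma>0$. Let $s_k=s_1k^{-\alpha}$ with fixed $0<s_1\le1$ and $0<\alpha<1$. As $N\to\infty$,*
$$W_N=\begin{cases}\Theta(N^{-\alpha})&\alpha<3/4,\\ \Theta(N^{-3/4}\log N)&\alpha=3/4,\\ \Theta(N^{-3(1-\alpha)})&\alpha>3/4.\end{cases}$$

Next, we characterize what an admissible schedule can achieve without knowing $N$.

**Corollary 3.3.** *Fix either method, $\beta$, and $R,\sigma>0$. Let $\psi\ge1$ be nondecreasing with $\psi(N)=o(N^{3/4})$. There is an infinite admissible schedule with $W_N=\mathcal O(\psi(N)N^{-3/4})$ if and only if*
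$$\sum_{N\ge1}\frac1{N\,\psi(N)^{4/3}}<\infty .$$
*In particular, the factor $(\log N)^p$ is achievable exactly when $p>3/4$.*

**Remark (Objective residual).** For $\alpha=3/4$, the construction also gives $\mathbb E f(x_N)-f(x^*)\ge c\log N/\sqrt N$ for large $N$; see Appendix A.4. Thus the logarithm in the objective bounds of MZY cannot be removed either.

**Remark (Comparison with MZY).** Our upper bound uses their Lyapunov function. Their proofs discard $\mathbb E\langle\nabla f(x_{k+1}),e_k\rangle$, which need not vanish because $x_{k+1}$ depends on $e_k$. Lemma A.1 controls this term, so we do not rely on their stochastic theorems.

## 4 Gradient Norm Minimization with a Growing Force

We now tune NNAG to the horizon. Let $W_N^*(B)$ be the infimum of $W_N$ over $1\le\beta\le B$ and all admissible schedules. Define
$$r_N(B)=\begin{cases}N^{-3/4}&1\le B\le N^{1/8},\\ B^{-2}N^{-1/2}&N^{1/8}\le B\le N^{1/4},\\ N^{-1}&B\ge N^{1/4}.\end{cases}$$

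**Theorem 4.1.** *Fix $R,\sigma>0$. For all sufficiently large $N$ and all $B\ge1$, NNAG satisfies*
$$c\,r_N(B)\ \le\ W_N^*(B)\ \le\ C\,r_N(B)\log^2N .$$
*For $B\le N^{1/8}$, the factor $\log^2N$ can be omitted.*

The proof is in Appendix A.6. In the last two regimes, the upper bound comes from a geometric schedule, which we analyze in Appendix A.5.

**Proposition 4.2.** *Fix $R,\sigma>0$. Let $J=\lceil\log N\rceil$, $n=\lfloor N/J\rfloor$, $s_k=n^{-3/4}(1-1/n)^{k-1}$ for $k\ge1$, and $s_0=s_1$. For all sufficiently large $N$ and all $1\le\beta\le N^{1/4}$, this schedule is admissible and NNAG satisfies*
$$\mathbb E\|\nabla f(x_{Jn})\|^2\le \frac{C\log^2N}{\beta^2\sqrt N}.$$

**Remark (Origin of the thresholds).** To reach squared gradient norm $r$, the method needs $\eta_k\lesssim r$. Such steps cover a total time of order at most $Nr/\beta$. For $r=N^{-3/4}$, this exceeds the duration $\beta$ of one collision precisely when $\beta\lesssim N^{1/8}$. In this range, stronger damping is offset by the smaller steps it requires. Beyond it, a single collision is the obstruction, until the statistical limit $1/N$ takes over.

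**Remark (Limitations).** The hard instance depends on $N$ and on the schedule. The lower bounds concern the points $x_k$ where gradients are queried. They do not cover averaged outputs, or schedules that are random, adaptive or nonmonotone.

## 5 Related Work

Laborde and Oberman (2019) introduced the $k^{-3/4}$ schedule for a discretized high-resolution ODE and bounded the objective residual. The closest gradient norm bounds are the upper bounds of Ghadimi and Lan (2016) and MZY. The lower bound of Du (2026) has an exact constant, but treats noiseless NAG with its standard coefficients. The oracle lower bound of Foster et al. (2019) is of order $1/N$ up to logarithms, so it does not detect the exponent $3/4$. For the objective residual of SGD, the cost of an unknown horizon was studied by Kornowski and Shamir (2026) and by Li, Chen and Wang (2026).

Several of our tools come from earlier work. Huber functions are classical hard instances (Drori and Teboulle, 2014). Drori and Shamir (2020) used noisy high-dimensional quadratics to keep all gradients of SGD large. Our Lyapunov estimate under bounded errors follows the approach of Schmidt, Le Roux and Bach (2011).

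Proposition 4.2 combines the averaging inequality behind schedule-free methods (Defazio et al., 2024) with a discrete version of an estimate of Brézis (1973). The potential used for the latter is of the type studied by Taylor and Bach (2019). The division into stages parallels recursive regularization (Allen-Zhu, 2018).

## 6 Conclusion

For fixed damping and admissible schedules, the ratio $S_N/D_N$ describes the worst-case gradient norm of both noisy Nesterov methods. Within this class, the rate of MZY can be improved only by logarithmic factors. A better exponent requires damping beyond $N^{1/8}$, and damping $N^{1/4}$ suffices for a nearly optimal rate. It remains open to close the logarithmic gap in Theorem 4.1 and to determine how nonmonotone schedules change its thresholds.

## A Appendix

### A.1 Preliminaries

Assume that the schedule is nonincreasing and $s_1\le1$, so that $s_k\le\beta$ and $\beta_k\le\beta$. Then
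$$A_{k+1}\le A_k+a_k,\qquad \frac{\beta t_k^3}{12}\le D_k\le\frac{\beta t_k^2(t_k+2\beta)}4,\qquad \sum_{i=1}^ka_i\ge\frac{t_k^2}4.\tag{3}$$
For the first inequality, replace $s_{k+1}$ by $s_k$ in $A_{k+1}$. The difference of the two sides becomes $s_k(2\beta-s_k)/4$ for NNAG and $s_k^2/4$ for the modified method. The others follow by comparing sums with integrals. Also,
$$\nu_k:=\frac{a_k^2}{A_k\eta_k}=\frac{s_k}\beta\Big(1+\frac{2\beta_k}{t_k}\Big)\quad\text{is nonincreasing.}\tag{4}$$

**Lemma A.1.** *Let $f\in\mathcal F_\ell$ have minimum $f(0)=0$, and run (1) with arbitrary error vectors $e_k$. Put $g_k=\nabla f(x_k)$ and $\mathcal E_k=A_kf(x_k)+\frac12\|v_k\|^2$. If $\ell\eta_k\le1/2$, then*
$$\begin{aligned}\mathcal E_{k+1}-\mathcal E_k\le{}&-\tfrac12A_k\eta_k\|g_k\|^2-A_k\eta_k\langle g_k,e_k\rangle+\ell A_k\eta_k^2\|e_k\|^2\\&-a_k\langle e_{k+1},v_k-a_kg_{k+1}\rangle+\tfrac12a_k^2\|e_{k+1}\|^2 .\end{aligned}\tag{5}$$

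*Proof.* Drop the index $k$ from scalars and let $d=g_{k+1}-g_k$. We use
$$f(x)-f(y)\le\langle\nabla f(x),x-y\rangle-\tfrac1{2\ell}\|\nabla f(x)-\nabla f(y)\|^2.\tag{6}$$
Apply (6) at $x=x_{k+1}$, once with $y=x_k$ and weight $A$, and once with $y=0$ and weight $a$. Since $(A+a)x_{k+1}-Ax_k=av_k-A\eta G_k$, expanding $\|v_{k+1}\|^2$ and using (3) bounds $\mathcal E_{k+1}-\mathcal E_k$ by the second line of (5) plus
$$-A\eta\langle g_{k+1},g_k+e_k\rangle-\frac A{2\ell}\|d\|^2+\frac{a(a-1/\ell)}2\|g_{k+1}\|^2 .$$
Now substitute $2\langle g_{k+1},g_k\rangle=\|g_{k+1}\|^2+\|g_k\|^2-\|d\|^2$ and
$$-\eta\langle g_{k+1},e_k\rangle\le-\eta\langle g_k,e_k\rangle+\frac{\|d\|^2}{4\ell}+\ell\eta^2\|e_k\|^2 .$$
The coefficient of $\|d\|^2$ is nonpositive because $\ell\eta\le1/2$. So is that of $\|g_{k+1}\|^2$, because $a(a-1/\ell)\le ats/2=As^2\le A\eta$. ∎

We also need the response of (1) to past gradients. Let $\pi_{lk}=\prod_{i=l}^{k-1}(1+\theta_i)^{-1}$. By induction,
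$$v_k=v_0-\sum_{l=1}^ka_{l-1}G_l,\qquad x_k=v_0-\sum_{l=1}^{k-1}h_{kl}G_l,\qquad h_{kl}=\pi_{lk}\eta_l+(1-\pi_{lk})a_{l-1}.\tag{7}$$
From $t_{i+1}/t_i\le1+\theta_i\le e^{\theta_i}$ we obtain
$$e^{-2t_k/t_l}\le\pi_{lk}\le\frac{t_l}{t_k},\qquad 1-\pi_{lk}\le\frac{2(t_{k-1}-t_{l-1})}{t_l}.\tag{8}$$
Summing $h_{kl}\le\eta_l+a_{l-1}$ gives
$$\sum_{l<k}h_{kl}\le\sum_{l\le k}(\eta_l+a_{l-1})\le2(t_k+\beta)^2.\tag{9}$$
Finally, let $j<k$, $t_j\ge2\beta$ and $\Delta=t_{k-1}-t_{j-1}$. For $j<l<k$, (8) gives $(1-\pi_{lk})a_{l-1}\le2\Delta s_{l-1}$. Hence
$$\sum_{j<l<k}h_{kl}\le\beta\Delta+2\Delta^2.\tag{10}$$

### A.2 Proof of Theorem 2.1

The hard function is a sum of functions of separate variables, which we call blocks. The method acts on each block separately. We describe each block with its own budgets $R,\sigma$, and divide the budgets at the end.

At iteration $k$, draw a uniform index $I_k\in\{1,\dots,N^2\}$ and an independent uniform sign. A block with noise level $\sigma$ receives $\pm\sigma$ times the $I_k$-th basis vector of its noisy coordinates. The event $\Omega$ that $I_1,\dots,I_N$ are distinct has probability at least $1/2$. We work on $\Omega$, where the errors in each block are orthogonal.

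For $g\ge0$, let $\phi_g$ be the convex function on $\mathbb R$ with $\phi_g(0)=0$ and
$$\phi_g'(u)=\min\{\max\{u,0\}/4,\ g\}.$$
The absolute constant $C_0\ge32$ is fixed in the proof of the next lemma.

**Lemma A.2.** *Let $k_-\le k_+\le N$, $t=t_{k_-}\ge C_0\beta$ and $t_{k_+}=t+\tau\le2t$. There is a block such that, on $\Omega$,*
$$\|\nabla f(x_k)\|^2\ge\frac{c\,S_{k_-}}{\beta t^2(\tau+\beta)}\qquad(k_-\le k\le k_+).$$

*Proof.* Write $S=S_{k_-}$, which we may assume positive. All iteration indices below are at most $k_+$. The variables are $z\in\mathbb R^{N^2+1}$, $\xi\in\mathbb R$ and $y\in\mathbb R^n$. With the cone $\mathcal K=\{(z,\xi):\|z\|\le\xi\}$, define
$$f(z,\xi,y)=\phi_\kappa\big(\operatorname{dist}((z,\xi),\mathcal K)\big)+\Psi(\xi,y),\qquad \Psi(\xi,y)=\sum_{i=0}^{n-1}\phi_g\big(\epsilon(\xi-\rho_i)-y^i\big).$$
Here $\kappa=c_1\sqrt S/t^2$ and $\epsilon=c_2/\sqrt n$, with small absolute constants $c_1,c_2\le1$. The parameters $n$, $g$ and $\rho_i\ge0$ are chosen in Step 4. The constants in Steps 1–3 do not depend on them, and these steps use only $t\ge32\beta$.

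Noise acts on $N^2$ coordinates of $z$. The remaining coordinate of $z$ starts at $R$, and all other variables start at zero. The origin is a minimizer at distance $R$.

The first term of $f$ is a Moreau envelope of $\kappa\operatorname{dist}(\cdot,\mathcal K)$, so it is convex and $1/4$-smooth. The function $\Psi$ is convex with smoothness constant at most $(1+n\epsilon^2)/4\le1/2$. Thus $f\in\mathcal F_1$.

At iteration $l$, let $-P_l$ be the $\xi$-derivative of the first term, and let $Q_l\ge0$ be that of $\Psi$. The gradient of the first term has norm $\min\{\operatorname{dist}/4,\kappa\}$ and lies in the polar cone $\{\|z\|\le-\xi\}$. Also $\operatorname{dist}\ge(\|z\|-\xi)/\sqrt2$. Therefore $0\le P_l\le\kappa$, and $P_l\ge\kappa/2$ whenever $\|z_l\|-\xi_l\ge6\kappa$. By (7),
$$\xi_k=\sum_{l<k}h_{kl}(P_l-Q_l).$$

*Step 1: the driving force stays large.* Let $r$ be the largest index with $t_{r+1}\le t/8$. Then $t_r\ge t/16$, so (3) and (4) give
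$$\sum_{i=1}^ra_i^2\ge\frac{D_r}{D_{k_-}}\sum_{i=1}^{k_-}a_i^2\ge c\sum_{i=1}^{k_-}a_i^2 .$$
If $t_k\ge t/4$ and $l\le r+1$, then $h_{kl}\ge a_{l-1}/2$ by (8). Orthogonality, (7) and (9) now yield
$$\|z_k\|-\xi_k\ge\Big(R^2+\sigma^2\sum_{l<k}h_{kl}^2\Big)^{1/2}-2\kappa\sum_{l<k}h_{kl}\ge c\sqrt S-C\kappa t^2 .$$
For small $c_1$, we conclude that
$$\|z_k\|-\xi_k\ge c\sqrt S\ge6\kappa\quad\text{and}\quad P_k\ge\kappa/2\qquad\text{whenever }t_k\ge t/4.\tag{11}$$

*Step 2: the total reaction is small.* The pair $(\xi,y)$ follows (1) for the function $\Psi$, starting at its minimizer $0$, with errors $(-P_k,0)$ of norm at most $\kappa$. Let $\tilde v_k$ be its $v$-sequence, and apply Lemma A.1 with $\ell=1/2$.

The first line on the right of (5) is at most $A_k\eta_k\kappa^2$. Since $\tilde v_k-a_kg_{k+1}=\tilde v_{k+1}+a_ke_{k+1}$, the second is at most $a_k\kappa\|\tilde v_{k+1}\|$. Also $\mathcal E_1\le a_0\kappa\|\tilde v_1\|$. With $M=\max_k\|\tilde v_k\|$, summing and using (3) and (9) gives
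$$\tfrac12M^2\le C\kappa^2t^4+C\kappa t^2M .$$
Hence $M\le C\kappa t^2$. Since $\partial_\xi\Psi=-\epsilon\sum_i\partial_{y^i}\Psi$, the sum $\sum_{l\le k}a_{l-1}Q_l$ equals $\epsilon$ times the sum of the $y$-coordinates of $\tilde v_k$. By Cauchy–Schwarz,
$$\sum_{l\le k}a_{l-1}Q_l\le\epsilon\sqrt n\,M\le Cc_2\kappa t^2.\tag{12}$$

*Step 3: $\xi$ advances at speed of order $\kappa t$.* Put
$$\Xi_k=\sum_{l<k}(1-\pi_{lk})a_{l-1}(P_l-Q_l).$$
We have $Q_1=0$, and $\pi_{lk}\eta_l\le4\beta a_{l-1}/t_k$ for $l\ge2$ by (8). Together with (12) and $\sum_{l<k}\eta_l\le2\beta t$, this gives $|\xi_k-\Xi_k|\le C\kappa t\beta$ when $t_k\ge t/2$.

Let $j\le k$ and $t_j\ge t/2$. In $\Xi_k-\Xi_j$, the coefficient of $a_{l-1}(P_l-Q_l)$ equals $\pi_{lj}(1-\pi_{jk})$ for $l<j$. It lies in $[0,1-\pi_{jk}]$ for every $l$. By (8) and (11), the indices with $t/4\le t_l<t/2$ alone give
$$\sum_{l<j}\pi_{lj}a_{l-1}P_l\ge c\kappa t^2 .$$
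Choose $c_2$ so that the right side of (12) is at most half of this lower bound. Then
$$c\kappa t^2(1-\pi_{jk})\le\Xi_k-\Xi_j\le C\kappa t^2(1-\pi_{jk}),$$
and (8) yields
$$c\kappa t(t_k-t_j)-C\kappa t\beta\ \le\ \xi_k-\xi_j\ \le\ C\kappa t(t_k-t_j+\beta).\tag{13}$$

*Step 4: placing the thresholds.* Let $K$ be a large absolute constant and set $C_0=\max\{32,2K+2\}$. For $k\in[k_-,k_+]$, let $j(k)$ be the largest index with $t_{j(k)}\le t_k-K\beta$. Then $t_{j(k)}\ge t/2$.

Let $\rho_0$ be the value of $\max_{l\le j(k_-)}\xi_l$ in the run with $\Psi$ deleted. It is nonnegative. It is also the same for every outcome in $\Omega$, because $f$ is invariant under orthogonal maps of $z$. Set $\rho_i=\rho_0+i\kappa t\beta$. By induction, the runs with and without $\Psi$ agree through iteration $j(k_-)$, and $Q_l=0$ for $l\le j(k_-)$.

Fix $k\in[k_-,k_+]$. Write $j=j(k)$ and $m_j=\max_{l\le j}\xi_l$. For $K$ large enough, we claim
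$$\xi_k\ge m_j+2\kappa t\beta,\qquad \rho_0\le m_j\le\rho_0+C\kappa t(\tau+\beta).\tag{14}$$
The second statement follows from the upper bound in (13), started at $j(k_-)$. For the first, (13) gives $\xi_k-\xi_l\ge(cK-C)\kappa t\beta$ when $l\le j$ and $t_l\ge t/2$. Let $j_0$ be the first index with $t_{j_0}\ge t/2$. Up to $j_0$ we have $Q=0$, so $\Xi$ is nondecreasing and $0\le\xi-\Xi\le C\kappa t\beta$. Thus $\xi_l\le\xi_{j_0}+C\kappa t\beta$ for $l<j_0$, which proves (14).

By (14), we can take $n\le C(\tau+\beta)/\beta$ so that, for every such $k$, some threshold satisfies $m_j\le\rho_i\le m_j+\kappa t\beta$. The $i$-th term of $\Psi$ then has zero gradient through iteration $j$. Apply (10) with $\Delta\le(K+2)\beta$ to get
$$y^i_k\le3(K+2)^2\beta^2g,\qquad\text{while}\qquad \epsilon(\xi_k-\rho_i)\ge\epsilon\kappa t\beta .$$
Choose $g=\epsilon\kappa t/\big((3(K+2)^2+4)\beta\big)$. The argument of the $i$-th term is then at least $4g$, so $|\partial_{y^i}f(x_k)|=g$. Finally,
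$$g^2\ge\frac{c\kappa^2t^2}{n\beta^2}\ge\frac{cS}{\beta t^2(\tau+\beta)}.\qquad∎$$

Two simpler blocks cover the other iterations.

*Initial iterations.* Take $f=\phi_g$ on $\mathbb R$, without noise, with $v_0=R$ and $g=R/(4(C_0+1)^2\beta^2)$. If $t_k\le C_0\beta$, then (9) gives $x_k\ge R/2\ge4g$. Hence $|f'(x_k)|^2\ge cR^2/\beta^4$.

*Iterations with large steps.* Take $f(z)=\|z\|^2/80$ on $\mathbb R^{N^2}$, started at zero, and let $t_k>C_0\beta$. Let $j$ be the largest index with $\sum_{l=j}^{k-1}\eta_l\ge1$. This sum is at most $2$, so $t_{k-1}-t_{j-1}\le2$ and $t_{j-1}\ge2\beta$. For $l\ge j$ we therefore have $a_{l-1}\ge\eta_l$. It follows that $h_{il}\ge\eta_l$ and that $h_{il}$ is nondecreasing in $i$.

Let $\Pi$ be the orthogonal projection onto the span of $e_j,\dots,e_{k-1}$, and put $F^2=\sigma^2\sum_{l=j}^{k-1}h_{kl}^2$. Then $\Pi z_j=0$, and for $j\le i\le k$,
$$\Pi z_i=-\sum_{j\le l<i}h_{il}e_l-\frac1{40}\sum_{j<l<i}h_{il}\Pi z_l .$$
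The first sum has norm at most $F$, with equality at $i=k$. By (10), the weights in the second sum total at most $10$. Hence $\max_{i\le k}\|\Pi z_i\|\le4F/3$, and so $\|\Pi z_k\|\ge2F/3$. Since $F^2\ge\sigma^2\eta_k\sum_{l=j}^{k-1}\eta_l$, we obtain $\|\nabla f(z_k)\|^2\ge c\sigma^2\eta_k$.

*Combining the blocks.* Give squared radius $R^2/2$ to the initial block and variance $\sigma^2/2$ to the quadratic block. Together they give (2) at every $k$ with $t_k\le C_0\beta$ or $k\le m$. The quadratic block is not needed if $t_m\le\beta$.

Divide the remaining indices into the windows $2^{-i-1}t_N<t_k\le2^{-i}t_N$, $i\ge0$. There are $\mathcal O(\log 2N)$ nonempty windows. For window $i$, use Lemma A.2 with squared radius $2^{-i-2}R^2$ and variance $2^{-i-2}\sigma^2$. On this window, the squared gradient norm is at least
$$\frac{c\,2^{-i}S_m}{\beta\,4^{-i}t_N^2\,(t_N-t_m+\beta)} .$$
The budgets sum to at most $R^2$ and $\sigma^2$, and each block has dimension $\mathcal O(N^2)$. Since $\mathbb P(\Omega)\ge1/2$, the theorem follows. ∎

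### A.3 Proof of Theorem 3.1

*Upper bound.* The first iterate gives $W_N\le R^2$. Translate so that $x^*=0$ and $f(x^*)=0$. In (5), both inner products have mean zero, since $e_k$ is independent of $(x_k,v_{k-1})$. Summing with $\ell=1$ gives
$$D_N\,\mathbb E\min_{k\le N}\|g_k\|^2\le2\,\mathbb E\mathcal E_1+\sigma^2\sum_{k=1}^N(a_k^2+2A_k\eta_k^2).$$
We have $A_1\le1$ and $a_0\le a_1$, and the map $x\mapsto x-a_0\nabla f(x)$ is nonexpansive. Hence $2\,\mathbb E\mathcal E_1\le2R^2+\sigma^2a_1^2$. Since $A_k\eta_k^2\le\beta^2a_k^2$, the right side is at most $4\beta^2S_N$.

*Lower bound.* Put $\Gamma=S_N/D_N$. Let $m\le N$ be the last index with $\sigma^2\nu_m\ge\Gamma/2$, or $m=0$ if there is none. Then $S_N-S_m\le\Gamma D_N/2$, so $S_m\ge S_N/2$.

If $t_m>\beta$, then $\nu_m\le3\eta_m$, so the middle term of (2) is at least $\Gamma/6$. If $t_N\ge\beta$, the last term is at least $S_N/(4\beta t_N^3)\ge\Gamma/48$ by (3). If $t_N<\beta$, it is at least $R^2/(2\beta^4)$. ∎

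### A.4 Proofs of Corollaries 3.2 and 3.3

*Corollary 3.2.* We have $a_k=\Theta(k^{1-2\alpha})$ and $D_N=\Theta(N^{3-3\alpha})$. In the three cases, $S_N$ has order $N^{3-4\alpha}$, $\log N$ and $1$. Theorem 3.1 gives the result if $\eta_1\le1/2$.

For larger $\eta_1$, sum (5) from the first index with $\eta_k\le1/2$. The expected energy at that fixed index is bounded uniformly over instances, because $\|\nabla f(x)\|\le\|x-x^*\|$. This proves the upper bound.

The lower bound needs a further argument only for NNAG with $\eta_1>1$. Restrict to $\mathcal F_{1/\beta}\subset\mathcal F_1$ and rescale the smoothness constant to one. The parameters become $\sqrt\beta$ and $s_k/\sqrt\beta$. Their product is at most one, so the lower bound of Theorem 3.1 applies. ∎

For the remark on the objective, use the block of Lemma A.2 with $k_-=k_+=N$, after the same rescaling if needed. By (11), its first term is at least $c\kappa\sqrt{S_N}\ge cS_N/t_N^2$ on $\Omega$. For $\alpha=3/4$, this has order $\log N/\sqrt N$.

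*Corollary 3.3.* Suppose the series converges, and take $s_k=k^{-3/4}\psi(k)^{-1/3}/(2\beta)$. Hölder's inequality gives
$$t_k^4\le\Big(\sum_{i\le k}i^{-5/6}\Big)^3\sum_{i\le k}i^{5/2}s_i^4\le C\sqrt k\sum_{i\le k}i^{5/2}s_i^4 .$$
Since $s_k\le t_k/k$, exchanging the order of summation yields
$$\sum_kt_k^2s_k^2\le\sum_k\frac{t_k^4}{k^2}\le C\sum_ii^2s_i^4<\infty .$$
Also $\sum_k s_k^2<\infty$, so $S_N$ is bounded. Since $D_N\ge c(Ns_N)^3\ge cN^{3/4}/\psi(N)$, Theorem 3.1 gives the rate.

Conversely, suppose an admissible schedule achieves the rate. Then $W_N\to0$. Theorem 3.1 and (3) imply that $t_N\to\infty$ and that $t_N^3\ge cS_NN^{3/4}/\psi(N)$ for large $N$. Let $Z_N=1+\sum_{k\le N}t_k^4/k^2$. Hardy's inequality,
$$\sum_{k\le N}\Big(\frac{a_1+\dots+a_k}k\Big)^2\le4\sum_{k\le N}a_k^2,$$
and (3) give $Z_N\le CS_N$. For large $N$, it follows that
$$\frac c{N\psi(N)^{4/3}}\le\frac{Z_N-Z_{N-1}}{Z_N^{4/3}} .$$
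The right side sums to at most $\int_1^\infty u^{-4/3}du=3$. ∎

### A.5 Proof of Proposition 4.2

Put $q=1-1/n$ and $T=n^{1/4}$, so that $t_k=T(1-q^k)$. For large $N$ we have $\eta_1\le1/2$ and $a_k\le1$ for all $k$. Take $x^*=0$ and $f(x^*)=0$, and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

*Step 1: bounding the iterates.* Lemma A.1 would lose a factor $\beta^2$ here, so we use a different Lyapunov function. Let $\gamma_k=\eta_k/a_{k-1}$. Then $\gamma_1=1$ and $\gamma_k=2\beta q/(t_{k-1}+2\beta)$ for $k\ge2$, so $\gamma_k$ is decreasing. Set $u_1=v_0$, and define $u_k$ for $k\ge2$ by
$$x_k=(1-\gamma_k)u_k+\gamma_kv_{k-1}.$$
Substituting $\eta_kG_k=\gamma_k(v_{k-1}-v_k)$ in (1) gives
$$b_k(v_k-u_{k+1})=(1-\gamma_k)(u_{k+1}-u_k),\qquad b_k=\theta_k(1-\gamma_{k+1})+\gamma_k-\gamma_{k+1}>0.\tag{15}$$
In particular, $u_{k+1}$ and $x_{k+1}$ are convex combinations of $v_0,\dots,v_k$ with deterministic weights.

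Write $x,u,v,\gamma$ for $x_{k+1},u_{k+1},v_k,\gamma_{k+1}$, so that $x-u=\gamma(v-u)$. By (6), convexity, and monotonicity of the gradient,
$$\begin{aligned}\langle\nabla f(x),x\rangle&\ge f(u)+\gamma\langle\nabla f(u),v-u\rangle+\tfrac12\|\nabla f(x)\|^2,\\ \langle\nabla f(x),v-x\rangle&\ge(1-\gamma)\langle\nabla f(u),v-u\rangle .\end{aligned}$$
Add these and use (15) and convexity. With $U_k=a_k(1-\gamma_k)/b_k$, we get
$$a_k\langle\nabla f(x_{k+1}),v_k\rangle\ge(U_k+a_k)f(u_{k+1})-U_kf(u_k)+\tfrac12a_k\|\nabla f(x_{k+1})\|^2 .$$
Expanding $\|v_{k+1}\|^2$ and using $a_k\le1$ gives
$$\mathbb E\big[(U_k+a_k)f(u_{k+1})+\tfrac12\|v_{k+1}\|^2\big]\le\mathbb E\big[U_kf(u_k)+\tfrac12\|v_k\|^2\big]+\tfrac12a_k^2\sigma^2.\tag{16}$$

For $k\ge2$, substitution gives $U_k=A_k/\chi_k$, where
$$\chi_k=1+\frac{\beta q}{t_k+2\beta}\cdot\frac{t_k+2s_k}{t_{k-1}+2\beta(1-q)} .$$
The first fraction is monotone in $k$ and lies in $[0,1/2]$. The second lies in $[0,4]$. It is also monotone, being a ratio of positive affine functions of $q^k$. Hence $\sum_{k\ge2}|\chi_{k+1}-\chi_k|\le4$. By (3) and $\chi_k\ge1$,
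$$U_{k+1}\le(1+|\chi_{k+1}-\chi_k|)(U_k+a_k)\qquad(k\ge2).$$
Also $U_1=0$ and $U_2\le A_1+a_1=\frac32a_1$. Iterating (16) therefore gives, for all $k$,
$$\|v_k\|_{L^2}^2+\|x_k\|_{L^2}^2\le C\Big(R^2+\sigma^2\sum_{i\ge1}a_i^2\Big)\le C\Big(1+\frac{\beta^2}{\sqrt n}\Big)=C(\beta T\omega)^2,\tag{17}$$
where $\omega^2=1/(\beta^2\sqrt n)+1/n$.

For $k\ge n$ we have $t_k\ge T/2$. Thus (1) becomes a stochastic gradient step with a small perturbation:
$$x_{k+1}=x_k-\eta_k(\nabla f(x_k)+e_k)+\eta_kd_k,\qquad d_k=\frac{2(v_k-x_{k+1})}{\beta t_k},\qquad\|d_k\|_{L^2}\le C\omega.\tag{18}$$

*Step 2: an estimate for gradient descent.* Suppose exact gradient descent, with steps at most one and of total size $H$, takes $y_0$ to $y$. Then, for every $w$,
$$\|\nabla f(y)\|^2\le\|\nabla f(w)\|^2+\|y_0-w\|^2/H^2.\tag{19}$$
To prove this, consider along the run
$$V=H^2\|\nabla f(y)\|^2+2H(f(y)-f(w))+\|y-w\|^2 .$$
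Let a step of size $\eta$ change the gradient from $g$ to $g'$. Then $\|g'\|\le\|g\|$ by nonexpansiveness. By (6), $f$ decreases by at least $\frac\eta2(\|g\|^2+\|g'\|^2)$. By convexity, $\|y-w\|^2$ increases by at most $\eta^2\|g\|^2-2\eta(f(y)-f(w))$. Altogether, $V$ changes by at most
$$H(H+\eta)(\|g'\|^2-\|g\|^2)\le0 .$$
Finally, $f(y)-f(w)\ge-\|\nabla f(w)\|\|y-w\|$ implies $V\ge H^2(\|\nabla f(y)\|^2-\|\nabla f(w)\|^2)$. This proves (19).

*Step 3: combining the stages.* For $1\le i<J$, stage $i$ consists of the indices $in\le k<(i+1)n$. Let $H_i$ be the sum of its steps $\eta_k$. Since $1/4\le q^n\le1/e$,
$$H_1\ge\beta T/8,\qquad H_i\le4H_{i+1},\qquad H_{J-1}\le C,\qquad \sum_{k\text{ in stage }i}\eta_k^2\le4H_i^2/n .$$
Let $w_1=x^*$, and let $w_{i+1}$ be the result of exact gradient descent from $x_{in}$ with the steps of stage $i$. Put $\delta_i=\|x_{in}-w_i\|_{L^2}$. By (17), $\delta_1\le C\omega H_1$.

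Exact gradient steps are nonexpansive, and $e_k$ is centered and independent of the past. By (18), one step therefore takes an $L^2$ distance $\delta$ between the two runs to at most $(\delta^2+\eta_k^2\sigma^2)^{1/2}+C\omega\eta_k$. By induction over the stage,
$$\delta_{i+1}\le2\sigma H_i/\sqrt n+C\omega H_i\le C\omega H_i .$$
Apply (19) in stage $i$ with $w=w_i$, and sum over $i$:
$$\mathbb E\|\nabla f(w_J)\|^2\le\sum_{i<J}\delta_i^2/H_i^2\le CJ\omega^2 .$$
Since $\delta_J\le C\omega$, smoothness gives $\mathbb E\|\nabla f(x_{Jn})\|^2\le CJ\omega^2$. For $\beta\le N^{1/4}$, this is at most $C\log^2N/(\beta^2\sqrt N)$. ∎

### A.6 Proof of Theorem 4.1

*Upper bound.* For $B\le N^{1/8}$, take $\beta=1$ and $s_k=N^{-3/4}$. Then $S_N\le C$ and $D_N\ge cN^{3/4}$, so Theorem 3.1 applies. For larger $B$, use Proposition 4.2 with $\beta=\min\{B,N^{1/4}\}$.

*Lower bound.* Since $r_N$ is nonincreasing, it suffices to show $W_N\ge c\,r_N(\beta)$ for every $\beta$ and every admissible schedule.

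First let $\beta\le N^{1/4}$, and put $r=r_N(\beta)=\min\{N^{-3/4},\beta^{-2}N^{-1/2}\}$. Let $m\le N$ be the last positive index with $\eta_m\ge r$, or $m=0$ if there is none. The first term of (2), and the middle term when present, are at least $cr$. Moreover,
$$\beta(t_N-t_m)\le Nr\le N^{1/4}.$$
By (3) and Cauchy–Schwarz,
$$S_m\ge c\Big(1+\frac{t_m^4}N\Big)\ge c\Big(1+\frac{t_m^2}{\sqrt N}\Big)\ge\frac{c\,t_N^2}{\sqrt N}.$$
The last term of (2) is therefore at least $c/(\sqrt N(Nr+\beta^2))$. This is at least $cr$, because $N^{3/2}r^2\le1$ and $\sqrt N\beta^2r\le1$.

For $\beta>N^{1/4}$, take $f(x)=x^2/2$ and $v_0=\mu:=\min\{R,\sigma/\sqrt{2N}\}$. Let $e_k=(2N-1)\mu$ with probability $1/(2N)$, and $e_k=-\mu$ otherwise. This noise is centered and has variance at most $\sigma^2$. With probability at least $1/2$, the first $N$ errors all equal $-\mu$, and the iterate does not move. Hence $W_N\ge\mu^2/2\ge c/N$. ∎
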